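# Solving the Poisson equation without coupled Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbiased estimators of solutions of the Poisson equation, of stationary expectations and of asymptotic variances are usually built from a coupling designed for the sampler at hand. We construct such estimators for every reversible kernel with a spectral gap, on a general state space, with no coupling. They use only simulations of the chain and the unnormalized density of the initial distribution with respect to the target. Their expected cost is of the order of the usual burn-in, and for stationary expectations no asymptotic efficiency is lost. We also determine the limits of such black-box methods. For reversible kernels, the Poisson equation can be solved with $p\ge2$ bounded moments for the output and $r\ge1$ bounded moments for the cost if and only if $1/p+1/r>1$. Without reversibility it cannot be solved with bounded variance and bounded expected cost. Stationary expectations can then still be estimated for the expected cost of a burn-in, and the optimal loss of efficiency is a factor of exactly nine.

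## 1 Introduction

### 1.1 Unbiased estimation and the Poisson equation

Let $P$ be a Markov kernel on $(\mathbb X,\mathcal X)$ with invariant distribution $\pi$. For a test function $h$, write $h_0=h-\pi(h)$. Under the assumptions below, the Poisson equation $(I-P)g=h_0$ has the centered solution
$$g_\star=\sum_{t\ge0}P^th_0 .$$
Following Douc, Jacob, Lee and Vats (2022), we call its solutions *fishy* functions. For a chain started from $\pi_0$, the average of $h$ over $n$ steps has, to first order, bias $\pi_0(g_\star)/n$ and variance $v(P,h)/n$, where
$$v(P,h)=\pi\big(P(g_\star^2)-(Pg_\star)^2\big)=\gamma_0+2\sum_{t\ge1}\gamma_t,\qquad \gamma_t=\pi(h_0\cdot P^th_0).\tag{1.1}$$

We seek exactly unbiased estimators of $g_\star$, $\pi(h)$ and $v(P,h)$. The *cost* of an estimator is the number of draws from $\pi_0$ and $P$ that it uses. Its *inefficiency* is its variance times its expected cost. When this is finite, averages of independent copies converge at the Monte Carlo rate (Glynn and Whitt, 1992).

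We write $\|\cdot\|_p$ for the $L^p(\pi)$ norm of a function and for the $L^p$ norm of a random variable, and $p'=p/(p-1)$. All moment exponents are finite. Positive constants $c,C,C_0$ depend on these exponents only, and $c,C$ may change from line to line.

### 1.2 The role of couplings

Glynn and Rhee (2014) and Jacob, O'Leary and Atchadé (2020) estimate $\pi(h)$ without bias using coupled chains. Douc, Jacob, Lee and Vats (2022) do the same for fishy functions and for $v(P,h)$. The efficiency guarantees of Kahalé (2022) and Papp and Power (2026) also assume a coupling.

This requirement is a recognized limitation (Atchadé and Jacob, 2024). A coupling has to be designed for each sampler, and the cost is then governed by the meeting time, which can far exceed the mixing time. Kumar and Ramesh (2001) exhibit rapidly mixing reversible chains for which every Markovian coupling needs exponential time.

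Two alternatives are available. Regenerative ratio estimators can be debiased (Blanchet and Glynn, 2015), but they cost at least one return time to a set, which is often exponential in the dimension. On finite spaces, Göbel et al. (2024) turn any rapidly mixing chain into a perfect sampler by performing a very expensive computation with very small probability. Their method needs the transition matrix and a valid bound on the mixing time, and they leave continuous spaces open. We borrow their principle of a rare and expensive correction, but we need neither of these inputs for unbiasedness.

### 1.3 Contributions

In Section 2 we estimate fishy functions of reversible kernels using independent branches of the chain. In Section 3 we estimate $\pi(h)$, with inefficiency close to $v(P,h)$ for reversible kernels and to $9v(P,h)$ in general. In Section 4 we estimate $v(P,h)$. Section 5 shows that reversibility, our moment condition and the factor nine cannot be improved upon by any black-box method. Section 6 concludes, and the proofs are in the appendices.

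## 2 Branching chains and fishy functions

### 2.1 Spectral gap and initial distribution

**Assumption 1.** There is $T\ge1$ such that $\|P^tf\|_2\le2e^{-t/T}\|f\|_2$ for all $t\ge0$ and all $f\in L^2(\pi)$ with $\pi(f)=0$.

**Assumption 2.** We can sample from $\pi_0$, and $\pi_0(\mathrm dx)=Ma(x)\pi(\mathrm dx)$ for a constant $M$ and a function $a:\mathbb X\to[0,1]$ that we can evaluate.

Neither $T$ nor $M=1/\pi(a)$ needs to be known. Section 2.3 discusses both assumptions.

Start a chain at $X_0\sim\pi_0$, let $U_1,U_2,\ldots$ be independent Uniform$(0,1)$ variables, and set
$$\sigma=\inf\{t\ge1:U_t\le a(X_t)\}.$$
We call $X_0,\ldots,X_{\sigma-1}$ an *excursion*. The generalized Kac formula (Douc, Durmus, Enfroy and Olsson, 2022, Proposition 4.1; see Lemma A.2 below) reads
$$\mathbb E\Big[\sum_{i<\sigma}f(X_i)\Big]=M\pi(f),\qquad f\in L^1(\pi).\tag{2.1}$$

### 2.2 Unbiased approximation of fishy functions

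Let $d_t=\pi_0P^th-\pi_0P^{t+1}h$. These numbers decay geometrically, and
$$\pi_0P^jh-\pi(h)=\sum_{t\ge j}d_t,\qquad \pi_0(g_\star)=\sum_{t\ge0}(t+1)d_t.\tag{2.2}$$
A coupling provides estimators of $d_t$ whose inefficiency vanishes as $t\to\infty$. Averaging $N$ independent runs does not, since the error $N^{-1/2}$ is offset by the cost $N$.

Suppose that $P$ is reversible, and put $t_1=\lfloor t/2\rfloor$ and $t_2=\lceil t/2\rceil$. With $X\sim\pi$ and $X'\sim P(X,\cdot)$, the usual expression of the Dirichlet form gives
$$\pi\big(f\cdot P^t(I-P)h\big)=\tfrac12\mathbb E\Big[\{P^{t_1}f(X)-P^{t_1}f(X')\}\{P^{t_2}h(X)-P^{t_2}h(X')\}\Big].\tag{2.3}$$
For $f=a$ the left-hand side is $d_t/M$. Both factors on the right are small when $t$ is large. Estimating each from $N$ independent runs therefore leaves an error of order $N^{-1}$ in their product. Summing along an excursion then integrates against $\pi$ and supplies the unknown factor $M$.

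Splitting a reversible walk in two is a familiar device, used for example in the collision tests of Goldreich and Ron (2000). Here one half is applied to the density of the initial distribution.

Fix exponents $p\ge2$ and $r\ge1$ with $1/p+1/r>1$, that is, $r<p'$. Given integer tuning parameters $k,B\ge2$, set
$$\beta=\frac{11}{1/r-1/p'},\qquad\alpha=6+\frac\beta{p'},\qquad N_t=\lceil(Bt)^\alpha\rceil,\qquad w_t=(Bt)^{-\beta}.\tag{2.4}$$
Let $J$ equal $t$ with probability $w_t$ for each $t\ge k$, and equal $0$ otherwise.

**Definition 3.** Given $t$ and $x$, draw $x'\sim P(x,\cdot)$ and set
$$\xi_t^{f,h}(x)=\tfrac12\{\hat P^{t_1}f(x)-\hat P^{t_1}f(x')\}\{\hat P^{t_2}h(x)-\hat P^{t_2}h(x')\}.$$
Here $\hat P^jf(y)$ is the average of $f$ at the ends of $N_t$ runs of length $j$ started at $y$. All $4N_t$ runs are independent given $(x,x')$.

**Definition 4.** Let $D_t=\sum_{i<\sigma}\xi_t^{a,h}(X_i)$, with terms that are independent given the excursion. For weights $\omega=(\omega_t)_{t\ge k}$, draw $J$ and define the bias correction
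$$\mathrm{BC}(\omega)=\omega_JD_J/w_J\quad\text{if }J\ne0,\qquad \mathrm{BC}(\omega)=0\quad\text{if }J=0.$$

By (2.1) and (2.3), $\mathbb E[D_t]=d_t$. The randomization over $J$ is the single-term estimator of Rhee and Glynn (2015); see also McLeish (2011). Using a separate chain $X$ started from $\pi_0$, we define
$$G=\sum_{j=0}^{k-1}\{h(X_j)-h(X_{j+k})\}+\mathrm{BC}(\omega),\qquad\omega_t=t+1-(2k-1-t)_+.\tag{2.5}$$

We say that $(k,B)$ is *well tuned* if, for a large enough constant $C_0$,
$$B\ge M\quad\text{and}\quad k\ge C_0T\log(BT).\tag{2.6}$$

**Theorem 5.** *Under Assumptions 1–2, let $P$ be reversible, let $p\ge2$ and $r\ge1$ satisfy $1/p+1/r>1$, and let $h\in L^m(\pi)$ with $m>p$. For all $k,B\ge2$,*
$$\mathbb E[G]=\pi_0(g_\star),\qquad\|G\|_p<\infty,\qquad\|\mathrm{cost}(G)\|_r<\infty.$$
*If $(k,B)$ is well tuned, then*
$$\|\mathrm{BC}(\omega)\|_p\le C\|h_0\|_m/k,\qquad\|\mathrm{cost}(G)\|_r\le2k+C/k.$$

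The proof is in Appendix A.2. Taking $p=2$ and $r=1$ gives finite inefficiency under any tuning. Under (2.6), the expected cost can be taken of order $T\log(2MT)$, and removing the bias adds almost nothing to the variance or the expected cost of the truncated series.

### 2.3 Interpretation and verification of the assumptions

Every geometrically ergodic reversible kernel satisfies Assumption 1 (Roberts and Rosenthal, 1997). One can take $T$ to be the inverse of the absolute spectral gap. Up to the logarithm of $T$, condition (2.6) is then the standard spectral bound on the burn-in.

Douc, Jacob, Lee and Vats (2022) assume that $\mathrm d\pi_0/\mathrm d\pi$ is bounded. Assumption 2 adds that this density can be evaluated up to a constant, with a known bound. This can be arranged whenever $\pi$ has an unnormalized density $\tilde\pi$. Draw $x$ from a tractable density $q$ and accept it with probability $\min\{1,\tilde\pi(x)/q(x)\}$. The accepted draw satisfies Assumption 2 with $a=\min(1,q/\tilde\pi)$.

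Suitable choices of $\pi_0$ give pointwise values of $g_\star$. If $\pi(\{x\})>0$, take $a=\mathbb 1_{\{x\}}$, so that $G$ estimates $g_\star(x)$.

**Example 6.** Let $P$ be a Metropolis–Hastings kernel on $\mathbb R^d$ whose proposal density is bounded by $\bar q$. Let $\varrho(x,y)$ be the proposal density times the acceptance probability. Fix $x$ with density $\pi(x)>0$ and with $\theta=\int\varrho(x,y)\mathrm dy>0$.

The first accepted move from $x$ has law $\pi_0=\varrho(x,\cdot)/\theta$. By detailed balance, Assumption 2 holds with $a=\varrho(\cdot,x)/\bar q$ and $M=\bar q/(\theta\pi(x))$. Summing the identity $P^{t+1}h_0(x)=(1-\theta)P^th_0(x)+\theta\,\pi_0P^th_0$ over $t$ gives
$$g_\star(x)=h_0(x)/\theta+\pi_0(g_\star).$$
Let $\Lambda$ be an independent holding time at $x$, which has mean $1/\theta$, and let $H$ be the estimator of $\pi(h)$ in Theorem 7 below. Then $\Lambda\{h(x)-H\}+G$ is unbiased for $g_\star(x)$ and has $p$ finite moments. Each draw from $\pi_0$ takes a geometric number of transitions, with mean $1/\theta$.

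### 2.4 Illustration

Any bound on a spectral gap now bounds the cost of unbiased estimation. For example, let $\pi\propto e^{-U}$ on $\mathbb R^d$, with $I\preceq\nabla^2U\preceq\kappa I$ and minimum $U(0)=0$. Then $\pi_0=\mathrm{Normal}(0,\kappa^{-1}I)$ satisfies Assumption 2 with $a(x)=\exp\{U(x)-\kappa|x|^2/2\}$ and $M\le\kappa^{d/2}$. A suitably scaled random walk Metropolis kernel has $T=O(\kappa d)$ (Andrieu et al., 2024). The expected cost in Theorem 5 is therefore $O(\kappa d^2\log(2\kappa))$.

The expected cost is also polynomial for the chains of Kumar and Ramesh (2001), where no Markovian coupling is efficient.

## 3 Unbiased MCMC estimators

### 3.1 Reversible kernels

For $\ell\ge k$, let $n=\ell-k+1$ and $A_{k:\ell}=n^{-1}\sum_{t=k}^\ell h(X_t)$, with $X_0\sim\pi_0$. Using an independent correction, define
$$H_{k:\ell}=A_{k:\ell}-n^{-1}\mathrm{BC}(\omega),\qquad\omega_t=\min(n,t-k+1).\tag{3.1}$$
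These are the weights of Jacob, O'Leary and Atchadé (2020).

**Theorem 7.** *Under the conditions of Theorem 5, for all $k,B\ge2$ and $\ell\ge k$, the estimator $H_{k:\ell}$ is unbiased for $\pi(h)$. It has $p$ finite moments, and its cost has $r$ finite moments. Its inefficiency converges to $v(P,h)$ as $\ell\to\infty$. If $(k,B)$ is well tuned, then*
$$\|H_{k:\ell}-A_{k:\ell}\|_p\le\frac{C\|h_0\|_m}{kn},\qquad\|\mathrm{cost}(H_{k:\ell})\|_r\le\ell+1+\frac Ck,$$
$$\mathrm{var}(H_{k:\ell})\le\Big\{\sqrt{\frac{v(P,h)}n}+\frac{CT\|h_0\|_m}n\Big\}^2.$$

### 3.2 General kernels

Without reversibility, (2.3) fails. Excursions still provide an unbiased signed measure, which is very expensive but has the efficiency of a long run. We use it only rarely.

Put $\nu=Bk$ and $K=\nu^{14}$. Let $\hat\eta$ be the average of $\nu^{12}$ independent copies of the estimator of $1/M=1/\mathbb E[\sigma]$ of Blanchet and Glynn (2015), recalled in Appendix A.3. Round $Kn|\hat\eta|$ at random to a neighboring integer $R$, preserving its conditional mean. Along an independent chain started from $\pi_0$, let $\sigma_R$ be the $R$th time $t\ge1$ at which $U_t\le a(X_t)$, with $\sigma_0=0$. Define
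$$\hat\pi(f)=\frac{\mathrm{sign}(\hat\eta)}{Kn}\sum_{t<\sigma_R}f(X_t),\qquad\tilde H_{k:\ell}=A_{k:\ell}+K\,I\,\hat\pi(h-\bar A).\tag{3.2}$$
Here $I\sim\mathrm{Bernoulli}(1/K)$, and $\bar A$ is the average of $K$ independent copies of $A_{k:\ell}$. The variables $A_{k:\ell},I,\hat\pi,\bar A$ are independent, and the last two are generated only when $I=1$.

**Theorem 8.** *Under Assumptions 1–2, let $h\in L^m(\pi)$ with $m>2$. For all $k,B\ge2$ and $\ell\ge k$, $\tilde H_{k:\ell}$ is unbiased for $\pi(h)$ and has finite inefficiency. If $(k,B)$ is well tuned, then*
$$\mathbb E[\mathrm{cost}(\tilde H_{k:\ell})]\le\Big(3+\frac Ck\Big)(\ell+1),\qquad\mathrm{var}(\tilde H_{k:\ell})\le\Big(3+\frac Ck\Big)\Big\{\sqrt{\frac{v(P,h)}n}+\frac{CT\|h_0\|_m}n\Big\}^2.$$

For large $k$ and much larger $n$, the product of these two bounds approaches $9v(P,h)$. Both theorems are proved in Appendix A.3.

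## 4 Asymptotic variance estimation

Let $P$ be reversible and $X\sim\pi$. By (2.3), $\xi_t^{h,h}(X)$ has mean $\gamma_t-\gamma_{t+1}$. Also, by (1.1),
$$v(P,h)=\sum_{t\ge0}(2t+1)(\gamma_t-\gamma_{t+1}).\tag{4.1}$$
We use this to express $v(P,h)$ as the stationary mean of a randomized test function.

Suppose that $m>2p$, and choose $s\in(p,m/2)$ with $1/s+1/r>1$. Given $x$, run a chain from $X_0=x$, write $V_t=\{h(X_t)-h(x)\}^2$, and set
$$F(x)=\big(k-\tfrac12\big)V_k-\sum_{t=1}^{k-1}V_t+\mathbb 1(J\ne0)\,\frac{2J+1}{w_J}\,\xi_J^{h,h}(x).\tag{4.2}$$
In (4.2), the parameters (2.4) are computed from $(s,r)$ in place of $(p,r)$. Let $\hat v(P,h)$ be the estimator $H_{k:k}$ of (3.1), with every evaluation of the test function replaced by a fresh draw of $F$.

**Theorem 9.** *Under the conditions of Theorem 5, let $m>2p$. For all $k,B\ge2$, $\hat v(P,h)$ is unbiased for $v(P,h)$. It has $p$ finite moments, and its cost has $r$ finite moments. If $(k,B)$ is well tuned, then*
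$$\|\hat v(P,h)\|_p\le Ck\|h_0\|_m^2,\qquad\|\mathrm{cost}(\hat v(P,h))\|_r\le Ck.$$

The proof is in Appendix A.4. The conditions $m>p$ in Theorems 5 and 7 and $m>2p$ here are those that Douc, Jacob, Lee and Vats (2022) obtain from a coupling whose meeting time has all moments.

## 5 Lower bounds

The estimators above are black-box in the following sense.

**Definition 10.** A *black-box estimator* generates states $x_1,x_2,\ldots$ one at a time. At step $i$ it either stops and returns a number, or requests a *root* $x_i\sim\pi_0$, or selects $j<i$ and requests a *child* $x_i\sim P(x_j,\cdot)$. Its decisions and output are functions of a random seed and of the values $a(x_j),h(x_j)$ seen so far.

For $M\ge2$, let $\mathcal P_M$ be the class of problems $(P,\pi,a,h)$ on finite spaces such that $|h|\le1$, Assumption 1 holds with $T=3$, and Assumption 2 holds with constant $M$. Let $\mathcal P_M^{\rm rev}$ be the reversible ones. The estimator may depend on $M$. We call it *$(p,r)$-admissible* on a class if it is unbiased for every problem in the class, and if the $L^p$ norm of its output and the $L^r$ norm of its cost are bounded over the class.

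**Theorem 11.** *Let $M\ge2$, $p\ge2$ and $r\ge1$.*

1. *There is a $(p,r)$-admissible black-box estimator of $\pi_0(g_\star)$ on $\mathcal P_M^{\rm rev}$ if and only if $1/p+1/r>1$.*
2. *There is none on $\mathcal P_M$.*

For stationary expectations, the same boundary separates logarithmic from polynomial dependence on $M$.

**Theorem 12.** *Let $M\ge2$, $p\ge2$ and $r\ge1$.*

1. *Suppose that $1/p+1/r\le1$. If a black-box estimator of $\pi(h)$ is $(p,r)$-admissible on $\mathcal P_M^{\rm rev}$, with bounds $V$ on its output and $\bar C$ on its cost, then $V^2\bar C\ge cM^{1/3}$.*
2. *If a black-box estimator of $\pi(h)$ is $(2,1)$-admissible on $\mathcal P_M$, with expected cost at most $\bar C$ for some $\bar C\ge1$, then on some problem with $v(P,h)\ge3/4$ its inefficiency is at least*
$$\{9-C(\bar C/M)^{1/4}\}\,v(P,h).$$

When $1/p+1/r>1$, Theorem 7 gives $V^2\bar C=O(\log M)$, in contrast with part 1. Theorem 8 with $B=\lceil M\rceil$, $k\asymp\log M$ and $k\ll n\ll M$ gives inefficiency at most $9v(P,h)+o(1)$, uniformly on $\mathcal P_M$. Nine is thus the optimal factor among estimators with expected cost $o(M)$.

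The proofs are in Appendix B. In the reversible case, unbiasedness for chains with second eigenvalue $\lambda\le1/2$ forces an identity in $\lambda$. If $1/p+1/r\le1$, that identity extends analytically to all $\lambda<1$, and the bounds follow by letting $\lambda\to1$.

## 6 Discussion

Every chain used in Appendix B has a coupling that meets with probability at least $1/2$ at each step. On these chains, coupling-based estimators have all moments of their output and cost bounded, uniformly in $M$. Our results therefore identify what a coupling contributes. For reversible kernels with a spectral gap, it is not needed for unbiasedness, for an expected cost of the order of the burn-in, or for full asymptotic efficiency. Its contribution is a light-tailed running time. Without one, or some other structure, no unbiased estimator of $\pi_0(g_\star)$ has bounded variance in both its output and its cost.

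Our estimators establish what is possible and are not proposed as practical replacements for a good coupling. The exponents in (2.4) are not optimized, and the corrections are very rare and very expensive. If (2.6) fails, the variance is finite but may be enormous, and no meeting time is available to warn the user. We also assume a spectral gap, whereas couplings cover some polynomially ergodic chains. Finally, the lower bounds do not apply to methods that exploit transition densities or the geometry of the state space.

Appendix A proves Theorems 5, 7, 8 and 9. Appendix B proves Theorems 11 and 12.

## References

- Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34.
- Atchadé, Y. F. and Jacob, P. E. (2024). Unbiased Markov chain Monte Carlo: what, why, and how. arXiv:2406.06851.
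- Blanchet, J. H. and Glynn, P. W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Proc. Winter Simulation Conference*.
- Burkholder, D. L. (1991). Explorations in martingale theory and its applications. *Lecture Notes in Math.* 1464.
- Douc, R., Durmus, A., Enfroy, A. and Olsson, J. (2022). Boost your favorite Markov chain Monte Carlo sampler using Kac's theorem: the Kick-Kac teleportation algorithm. arXiv:2201.05002.
- Douc, R., Jacob, P. E., Lee, A. and Vats, D. (2022). Solving the Poisson equation using coupled Markov chains. arXiv:2206.05691.
- Glynn, P. W. and Rhee, C.-H. (2014). Exact estimation for Markov chain equilibrium expectations. *J. Appl. Probab.* 51A.
- Glynn, P. W. and Whitt, W. (1992). The asymptotic efficiency of simulation estimators. *Oper. Res.* 40.
- Göbel, A., Liu, J., Manurangsi, P. and Pappik, M. (2024). Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.
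- Goldreich, O. and Ron, D. (2000). On testing expansion in bounded-degree graphs. ECCC TR00-020.
- Jacob, P. E., O'Leary, J. and Atchadé, Y. F. (2020). Unbiased Markov chain Monte Carlo methods with couplings. *J. R. Stat. Soc. B* 82.
- Kahalé, N. (2022). Unbiased time-average estimators for Markov chains. arXiv:2209.09581.
- Kumar, V. S. A. and Ramesh, H. (2001). Coupling vs. conductance for the Jerrum–Sinclair chain. *Random Structures Algorithms* 18.
- McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.* 17.
- Papp, T. P. and Power, S. (2026). Efficiency bounds for the coalescing, lagged, unbiased Markov chain Monte Carlo estimator under contractivity. arXiv:2612.07272.
- Pytlik, T. and Szwarc, R. (1986). An analytic family of uniformly bounded representations of free groups. *Acta Math.* 157.
- Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.
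- Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.* 2.
- Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.* 18.

## A Proofs of the upper bounds

Assumptions 1–2 hold throughout, and $X$ without a subscript has law $\pi$.

### A.1 Consequences of the assumptions

Given constants $c,C>0$, we can choose $C_0$ so that (2.6) implies
$$MT\le Bt\quad\text{and}\quad e^{-ct/T}\le(Bt)^{-C}\qquad\text{for all }t\ge k.\tag{A.1}$$
Indeed, $\log(Bt)=\log(BT)+\log(t/T)$, and $t/T\ge C_0\log(BT)\ge C_0\log2$. We use (A.1) for finitely many pairs of constants.

**Lemma A.1.** *If $2\le s<m$, then $\|P^tf-\pi(f)\|_s\le2e^{-ct/T}\|f-\pi(f)\|_m$. If $s>1$, then*
$$\sum_{t\ge k}|\pi_0P^tf-\pi(f)|\le CMTe^{-ck/T}\|f\|_s.\tag{A.2}$$

*Proof.* For the first claim, apply Hölder's inequality between the $L^2$ bound of Assumption 1 and the fact that $P$ is a contraction of $L^m(\pi)$.

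For the second, let $\phi_t=\mathrm d(\pi_0P^t)/\mathrm d\pi\in[0,M]$. For centered $f$ we have $\pi((\phi_t-1)f)=\pi((\phi_0-1)P^tf)$, so $\|\phi_t-1\|_2\le2Me^{-t/T}$. Since $|\phi_t-1|\le M$, it follows that $\|\phi_t-1\|_{s'}\le2Me^{-ct/T}$. Apply Hölder's inequality and sum over $t$. ∎

**Lemma A.2.** *Formula (2.1) holds, $X_\sigma\sim\pi_0$, and $\|\sigma\|_q\le C(MT)^2$ for each $q\ge1$. If $\xi$ is a randomized function, drawn afresh at each point of an excursion, and $1\le p<s$, then*
$$\Big\|\sum_{i<\sigma}\xi(X_i)\Big\|_p\le C(MT)^3\|\xi(X)\|_s.\tag{A.3}$$

*Proof.* Let $t_0=\lceil2T\rceil$ and $b=1-a$. The operator $P^{t_0}$ has norm at most $1/2$ on centered functions, and $\pi(b^2)\le1-1/M$. Hence
$$\|P^{t_0}(bf)\|_2^2\le\tfrac34\pi(bf)^2+\tfrac14\|bf\|_2^2\le\Big(1-\frac3{4M}\Big)\|f\|_2^2.$$
Iterating gives $\mathbb P_\pi(\sigma>jt_0)\le\mathbb E_\pi[\prod_{i=1}^jb(X_{it_0})]\le e^{-3j/(8M)}$. Since $\pi_0\le M\pi$, we obtain $\mathbb E_{\pi_0}[\sigma^q]\le CM(MT)^q$.

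For a stationary chain, decompose according to the last time $t\in\{1,\ldots,j\}$ with $U_t\le a(X_t)$. For bounded $f$ this gives
$$\pi(f)=\frac1M\sum_{i=0}^{j-1}\mathbb E_{\pi_0}[f(X_i)\mathbb 1(\sigma>i)]+\mathbb E_\pi[f(X_j)\mathbb 1(\sigma>j)].$$
Letting $j\to\infty$ proves (2.1), which extends to $L^1(\pi)$ by monotone convergence. Then
$$\mathbb E[f(X_\sigma)]=\mathbb E\Big[\sum_{i<\sigma}P(af)(X_i)\Big]=M\pi(af)=\pi_0(f).$$

Finally, the sum in (A.3) is bounded in absolute value by $\sigma\,(\sum_{i<\sigma}|\xi(X_i)|^s)^{1/s}$. By (2.1), the second factor has $L^s$ norm $M^{1/s}\|\xi(X)\|_s$. Hölder's inequality gives (A.3). ∎

### A.2 The bias correction

**Lemma A.3.** *Let $t\ge2$ and $s\ge2$. Then*
$$\|\xi_t^{a,h}(X)\|_s\le C\|h_0\|_m\,(e^{-ct/T}+N_t^{-1})\quad\text{if }s<m,$$
$$\|\xi_t^{h,h}(X)\|_s\le C\|h_0\|_m^2\,(e^{-ct/T}+N_t^{-1})\quad\text{if }2s<m.$$

*Proof.* Let $2\le q<m$. Given $X$, the variable $\hat P^jh(X)$ is an average of $N_t$ i.i.d. terms. By the Marcinkiewicz–Zygmund inequality,
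$$\mathbb E\big[|\hat P^jh(X)-P^jh(X)|^q\,\big|\,X\big]\le CN_t^{-q/2}P^j|h_0|^q(X).$$
For $j\in\{t_1,t_2\}$ we have $j\ge t/3$, so Lemma A.1 yields
$$\|\hat P^jh(X)-\pi(h)\|_q\le C\|h_0\|_m\,(e^{-ct/T}+N_t^{-1/2}).\tag{A.4}$$
The same bound holds at $X'$, which also has law $\pi$. Since $a$ is bounded, (A.4) holds for $a$ with any finite $q$ and with $1$ in place of $\|h_0\|_m$.

Now apply Hölder's inequality to the two factors of $\xi_t$. For the first claim, give the factor involving $h$ an exponent in $(s,m)$. For the second, give both factors the exponent $2s$. ∎

**Proposition A.4.** *Under the conditions of Theorem 5, let $|\omega_t|\le3t$ for $t\ge k$. Then $\mathbb E[\mathrm{BC}(\omega)]=\sum_{t\ge k}\omega_td_t$. The norms $\|\mathrm{BC}(\omega)\|_p$ and $\|\mathrm{cost}(\mathrm{BC}(\omega))\|_r$ have finite bounds that do not depend on $\omega$. Under (2.6) they are at most $C\|h_0\|_m/k$ and $C/k$ respectively.*

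*Proof.* By (A.3) and Lemma A.3 with $s\in(p,m)$,
$$\|D_t\|_p\le C(MT)^3\|h_0\|_m\{e^{-ct/T}+(Bt)^{-\alpha}\}.$$
By (2.4), $w_t^{-1/p'}=(Bt)^{\alpha-6}$ and $w_t^{1/r}=(Bt)^{-\alpha-5}$. Minkowski's inequality over the events $\{J=t\}$ gives
$$\|\mathrm{BC}(\omega)\|_p\le\sum_{t\ge k}3t\,w_t^{-1/p'}\|D_t\|_p\le C(MT)^3\|h_0\|_m\sum_{t\ge k}t(Bt)^{-6}\{1+(Bt)^\alpha e^{-ct/T}\}.$$
The cost of $D_t$ is at most $5\sigma tN_t$. Hence
$$\|\mathrm{cost}(\mathrm{BC}(\omega))\|_r\le\sum_{t\ge k}5tN_tw_t^{1/r}\|\sigma\|_r\le C(MT)^2\sum_{t\ge k}t(Bt)^{-5}.$$
Both series converge. The first also justifies computing the expectation term by term, using $\mathbb E[D_t]=d_t$. Under (A.1), the two bounds are at most $C\|h_0\|_m\sum_{t\ge k}(Bt)^{-2}$ and $C\sum_{t\ge k}(Bt)^{-2}$. ∎

*Proof of Theorem 5.* The first sum in (2.5) costs $2k$, and it belongs to $L^p$ because $\pi_0P^j\le M\pi$. Its expectation is $\sum_{j<k}\sum_{t=j}^{j+k-1}d_t$. The coefficient of $d_t$ in this expression is $t+1$ for $t<k$, and $(2k-1-t)_+$ for $t\ge k$. By Proposition A.4 and (2.2),
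$$\mathbb E[G]=\sum_{t\ge0}(t+1)d_t=\pi_0(g_\star).$$
The remaining claims follow from Proposition A.4. ∎

### A.3 Unbiased approximation of $\pi(h)$

Write $v=v(P,h)$.

**Lemma A.5.** *Let $h\in L^m(\pi)$ with $m>2$. The quantity $\big|\,n\|A_{k:\ell}-\pi(h)\|_2-\sqrt{nv}\,\big|$ is bounded in $\ell$. Under (2.6) it is at most $CT\|h_0\|_m$.*

*Proof.* Fix $s\in(2,m)$. Lemma A.1 gives $\|g_\star\|_s\le CT\|h_0\|_m$. The Poisson equation gives
$$\sum_{t=k}^\ell h_0(X_t)=\sum_{t=k}^\ell\{g_\star(X_{t+1})-Pg_\star(X_t)\}+g_\star(X_k)-g_\star(X_{\ell+1}).\tag{A.5}$$
The martingale term has second moment $\sum_{t=k}^\ell\pi_0P^t\Gamma$, where $\Gamma=P(g_\star^2)-(Pg_\star)^2$ and $\pi(\Gamma)=v$. The functions $\Gamma$ and $g_\star^2$ have $L^{s/2}$ norm at most $\|g_\star\|_s^2$.

Put $\Delta=C(1+MTe^{-ck/T})\|g_\star\|_s^2$. By (A.2), the second moment of the martingale term is within $\Delta$ of $nv$, and each boundary term has second moment at most $\Delta$. The quantity in the statement is therefore at most $3\sqrt\Delta$. Conclude with (A.1). ∎

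*Proof of Theorem 7.* By (2.2),
$$\mathbb E[A_{k:\ell}]-\pi(h)=\frac1n\sum_{j=k}^\ell\sum_{t\ge j}d_t=\frac1n\sum_{t\ge k}\min(n,t-k+1)\,d_t.$$
Proposition A.4 gives unbiasedness and the bounds on the correction and the cost. Adding Lemma A.5 gives the variance bound. For any fixed $k,B$, the same two results show that $\sqrt n\,\|H_{k:\ell}-\pi(h)\|_2\to\sqrt v$ and $\mathbb E[\mathrm{cost}]/n\to1$. ∎

*Proof of Theorem 8.* We give the bounds under (2.6), so that $MT\le\nu$. For other tunings the same steps show that every quantity is finite.

*Step 1: estimating $1/M$.* Let $\Delta_0=1/\sigma$. For $j\ge1$, let $x$ and $y$ be two independent averages of $2^{j-1}$ independent copies of $\sigma$, and set
$$\Delta_j=\frac2{x+y}-\frac1{2x}-\frac1{2y}=-\frac{(x-y)^2}{2xy(x+y)}.$$
The series $\sum_j\mathbb E[\Delta_j]$ telescopes. By bounded convergence its sum is $1/\mathbb E[\sigma]=1/M$. Since $x,y\ge1$, we have $\mathbb E[\Delta_j^2]\le C4^{-j}\|\sigma\|_4^4$.

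The basic estimator draws $j$ with probability proportional to $2^{-3j/2}$ and divides $\Delta_j$ by that probability. It is unbiased, with second moment at most $C(MT)^8$ and expected cost at most $CM$. The average $\hat\eta$ of $\nu^{12}$ copies thus has expected cost at most $C\nu^{13}$, and
$$\|M\hat\eta-1\|_2\le C/\nu,\qquad M\,\mathbb E[R]\le(1+C/\nu)Kn.\tag{A.6}$$

*Step 2: expectation and cost.* By Lemma A.2 and the strong Markov property, $X_{\sigma_j}\sim\pi_0$ for every $j$, and $\mathbb E[\sum_{t<\sigma_j}f(X_t)]=jM\pi(f)$. Hence $\mathbb E[\hat\pi(f)]=\pi(f)$. By independence, $\mathbb E[\tilde H_{k:\ell}]=\pi(h)$. The expected cost is at most
$$\ell+1+K^{-1}\{K(\ell+1)+C\nu^{13}+M\,\mathbb E[R]\}\le(3+C/k)(\ell+1).$$

*Step 3: second moments of $\hat\pi$.* For centered $f\in L^2(\pi)$, the centered fishy function has $L^2$ norm at most $CT\|f\|_2$. In particular $v(P,f)\le CT\|f\|_2^2$. Apply the decomposition (A.5) between times $0$ and $\sigma_R$. Both endpoints have law $\pi_0$, so Step 2 gives
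$$\Big\|\sum_{t<\sigma_R}f(X_t)\Big\|_2\le\sqrt{M\,\mathbb E[R]\,v(P,f)}+C\sqrt M\,T\|f\|_2.\tag{A.7}$$
Taking $f=h_0$ and using (A.6),
$$\sqrt K\,\|\hat\pi(h_0)\|_2\le(1+C/\nu)\sqrt{v/n}+CT\|h_0\|_2/n.\tag{A.8}$$

Next take $f=1-MPa$, which is centered and bounded by $M$. Then
$$\sigma_R-MR=\sum_{t<\sigma_R}f(X_t)-M\sum_{t=1}^{\sigma_R}\{\mathbb 1(U_t\le a(X_t))-Pa(X_{t-1})\}.$$
The last sum is a stopped martingale, with second moment at most $\mathbb E[\sum_{t<\sigma_R}Pa(X_t)]=\mathbb E[R]$. With (A.6) and (A.7), this gives $\|\sigma_R-MR\|_2\le C\nu^2\sqrt{Kn}$. Therefore
$$\|\hat\pi(1)\|_2\le\|M\hat\eta\|_2+\frac M{Kn}+\frac{C\nu^2}{\sqrt{Kn}}\le1+\frac C\nu.\tag{A.9}$$

*Step 4: variance.* Let $b=\mathbb E[A_{k:\ell}]-\pi(h)$. By (A.1) and (A.2), $\sqrt K|b|\le C\|h_0\|_2/n$. Write
$$\hat\pi(h-\bar A)=\{\hat\pi(h_0)-b\hat\pi(1)\}-\hat\pi(1)(\bar A-\mathbb E[\bar A]).$$
The two terms are orthogonal, because $\bar A$ is independent of $\hat\pi$. Hence
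$$\mathrm{var}(\tilde H_{k:\ell})\le\mathrm{var}(A_{k:\ell})+K\|\hat\pi(h_0)-b\hat\pi(1)\|_2^2+\|\hat\pi(1)\|_2^2\,\mathrm{var}(A_{k:\ell}).$$
By Lemma A.5, (A.8) and (A.9), each of the three terms is at most $(1+C/k)\{\sqrt{v/n}+CT\|h_0\|_m/n\}^2$. ∎

### A.4 Unbiased asymptotic variance estimator

*Proof of Theorem 9.* The first two terms of (4.2) add up to $\sum_{t<k}(t+\frac12)(V_{t+1}-V_t)$. At stationarity, $\mathbb E[V_{t+1}-V_t]=2(\gamma_t-\gamma_{t+1})$ and $\|V_t\|_s\le4\|h_0\|_m^2$.

We treat the last term of (4.2) as in Proposition A.4, with exponents $(s,r)$ and with the second bound of Lemma A.3 in place of the bound on $D_t$. Its mean is $\sum_{t\ge k}(2t+1)(\gamma_t-\gamma_{t+1})$. Thus $\mathbb E[F(X)]=v(P,h)$ by (4.1). The norms $\|F(X)\|_s$ and $\|\mathrm{cost}(F)\|_r$ are finite, and under (2.6),
$$\|F(X)\|_s\le Ck\|h_0\|_m^2,\qquad\|\mathrm{cost}(F)\|_r\le k+C.$$

Let $\bar F(x)=\mathbb E[F(x)]$. The proof of (A.4) uses only that the $N_t$ terms are conditionally i.i.d. with the right mean. It therefore applies to averages of fresh draws of $F$, with $\bar F$ in place of $h$, $s$ in place of $m$, and $2\|F(X)\|_s$ in place of $\|h_0\|_m$. The same is then true of Proposition A.4. Consequently $\mathbb E[\hat v(P,h)]=\pi(\bar F)=v(P,h)$, and the correction is in $L^p$, with norm at most $C\|F(X)\|_s$ under (2.6).

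Applying (A.2) to $x\mapsto\mathbb E[|F(x)|^p]$, which lies in $L^{s/p}(\pi)$, gives the same conclusions for $F(X_k)$.

Finally, the number of calls to $F$ is at most one plus the cost of the outer correction. Its $L^r$ norm is finite, and at most $C$ under (2.6). The costs of these calls depend only on their own variables $J$, so they are i.i.d. and independent of their number. Minkowski's inequality, conditionally on that number, gives the bound on the cost. ∎

## B Proofs of the lower bounds

In this appendix $W$ is the output of the estimator, $N$ is its cost, and $\eta=1/M$. The generated states form a forest. Sums over $i$ and $j$ run over its $N$ nodes.

We use Burkholder's inequality (Burkholder, 1991). For martingale differences $\zeta_i$ with values in a Hilbert space, and $q>1$,
$$\Big\|\sup_n\Big|\sum_{i\le n}\zeta_i\Big|\,\Big\|_q\le C\Big\|\Big(\sum_i|\zeta_i|^2\Big)^{1/2}\Big\|_q.\tag{B.1}$$

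For every kernel below, $P(x,\cdot)$ dominates half of a probability measure that does not depend on $x$. The operator $f\mapsto P^tf-\pi(f)$ then has norm at most $2^{1-t}$ on $L^\infty(\pi)$ and at most $2$ on $L^1(\pi)$. By the Riesz–Thorin theorem its $L^2$ norm is at most $2^{1-t/2}\le2e^{-t/3}$. So Assumption 1 holds with $T=3$.

### B.1 Differentiating an unbiasedness identity

The following is a version of the identity behind the sequential Cramér–Rao inequality of Wolfowitz (1947).

**Lemma B.1.** *Let $\mathbb P_\theta$, $0\le\theta\le1/4$, be probability measures on a filtered space, and let $N$ be a stopping time that is almost surely finite under each of them. Suppose that $\mathrm d\mathbb P_\theta/\mathrm d\mathbb P_0=\Lambda_n=\prod_{i\le n}(1+\theta\zeta_i)$ on $\mathcal F_n$, where the $\zeta_i$ are $\mathbb P_0$-martingale differences that are bounded by $2$ and vanish for $i>N$. Let $Z$ be $\mathcal F_N$-measurable. If, for some $q>1$,*
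$$\sup_\theta\mathbb E_\theta[|Z|^{q'}]<\infty\quad\text{and}\quad\mathbb E_0[N^{q/2}]<\infty,$$
*then $\theta\mapsto\mathbb E_\theta[Z]$ has right derivative $\mathbb E_0[Z\sum_i\zeta_i]$ at zero.*

*Proof.* By (B.1), $S^*=\sup_n|\sum_{i\le n}\zeta_i|$ belongs to $L^q(\mathbb P_0)$. Let $E=\{\sup_n\Lambda_n>2\}$. Since $\Lambda_n\le e^{\theta S^*}$, we have $\mathbb P_0(E)=o(\theta^q)$. When $\Lambda_n$ first exceeds $2$ it is at most $3$, so $\mathbb P_\theta(E)\le3\mathbb P_0(E)$. By Hölder's inequality, $E$ contributes $o(\theta)$ to both $\mathbb E_\theta[Z]$ and $\mathbb E_0[Z]$. Hence
$$\mathbb E_\theta[Z]-\mathbb E_0[Z]=\mathbb E_0[Z(\Lambda_N-1)\mathbb 1_{E^c}]+o(\theta).$$
We have $|\log\Lambda_N|\le\theta S^*+4\theta^2N$. So, on $E^c$,
$$|\Lambda_N-1|\le\min(1,2|\log\Lambda_N|)\le C\theta(S^*+\sqrt N).$$
The variable $|Z|(S^*+\sqrt N)$ is integrable, and $\theta^{-1}(\Lambda_N-1)\mathbb 1_{E^c}\to\sum_i\zeta_i$ almost surely. Dominated convergence completes the proof. ∎

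### B.2 Reversible kernels

Suppose that $1/p+1/r\le1$. Then $r\ge p'$, so an admissible estimator satisfies $\|W\|_p\le V$ and $\|N\|_{p'}\le\bar C$ on $\mathcal P_M^{\rm rev}$, for some finite $V$ and $\bar C$.

*A family of chains on eight states.* Let $\lambda\in[0,1/2]$ and $\epsilon,\delta\in[0,1/4]$. A state is a triple $(z,u,y)\in\{\pm1\}\times\{0,1\}\times\{\pm1\}$, with $a=u$ and $h=y$. A transition first moves $z$ to $z'$ with probability $(1+\lambda zz')/2$. It then draws $u'$ and $y'$ independently, with means $\eta(1+\epsilon z')$ and $\delta z'$.

The kernel is reversible, with $z$ uniform under $\pi$. We have $\pi(a)=\eta$ and $\pi(h)=0$. Under $\pi_0$, $u=1$ and $z$ has mean $\epsilon$. Thus $\pi_0P^th=\epsilon\delta\lambda^t$, and
$$\pi_0(g_\star)=\frac{\epsilon\delta}{1-\lambda}.$$

When $\epsilon=\delta=0$, the law $\mathbb P$ of what the estimator sees does not depend on $\lambda$. Under $\mathbb P$, the $y_i$ are fair signs, $u_i=1$ at roots, and $u_i$ is Bernoulli$(\eta)$ at other nodes, all independently.

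Put $\bar u_j=(u_j-\eta)/(1-\eta)\in[-1,1]$. Write $i\sim j$ if the two nodes lie in the same tree, and let $d(i,j)$ be their distance. Define
$$S(\lambda)=\sum_{i\sim j}\lambda^{d(i,j)}y_i\bar u_j,\qquad\Phi(\lambda)=\mathbb E[WS(\lambda)],$$
where the sum is over ordered pairs and includes $i=j$.

**Lemma B.2.** *For $\lambda\in[0,1/2]$, we have $\Phi(\lambda)=1/(1-\lambda)$ if $W$ estimates $\pi_0(g_\star)$, and $\Phi(\lambda)=0$ if $W$ estimates $\pi(h)$.*

*Proof.* In both cases $\mathbb E_{\lambda,\epsilon,\delta}[W]=\epsilon\delta\,\Theta$, where $\Theta$ is the claimed value. We use the filtration generated by the seed and the complete states $(z_i,u_i,y_i)$.

For fixed $\epsilon$, the likelihood ratio with respect to $\delta=0$ is $\prod_i(1+\delta y_iz_i)$. Lemma B.1 with $q=2$ gives
$$\mathbb E_{\lambda,\epsilon,0}[Z]=\epsilon\,\Theta,\qquad Z=W\sum_iy_iz_i.$$
By (B.1), $\|\sum_iy_iz_i\|_{2p'}\le C\bar C^{1/2}$ under each $\mathbb P_{\lambda,\epsilon,0}$. Take $q=2p'$, so that $1/q'=1/p+1/(2p')$. Then $Z$ is bounded in $L^{q'}$, uniformly in $\epsilon$.

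With $\delta=0$, the likelihood ratio with respect to $\epsilon=0$ is $\prod_j(1+\epsilon\bar u_jz_j)$. This includes the roots, where $\bar u_j=1$. Since $\mathbb E[N^{q/2}]=\mathbb E[N^{p'}]<\infty$, a second use of Lemma B.1 gives
$$\mathbb E_{\lambda,0,0}\Big[W\sum_{i,j}y_i\bar u_jz_iz_j\Big]=\Theta.$$
Under $\mathbb P_{\lambda,0,0}$, the $z_i$ do not influence what the estimator sees. Conditionally on what it sees, they form an independent stationary Markov chain on each tree. So $z_iz_j$ has conditional mean $\lambda^{d(i,j)}\mathbb 1(i\sim j)$, which proves the lemma. ∎

**Lemma B.3.** *The function $\Phi$ is well defined and analytic on the open unit disc of $\mathbb C$. It is also well defined and continuous on $[0,1]$.*

*Proof.* We use an embedding of trees that goes back to Pytlik and Szwarc (1986). Let $(\mathbf 1_i)$ be the standard basis of the complex space $\ell^2$. Set
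$$e_i=\mathbf 1_i\ \text{ if $i$ is a root},\qquad e_i=\lambda e_j+\sqrt{1-\lambda^2}\,\mathbf 1_i\ \text{ if $i$ is a child of $j$}.$$
By induction on the nodes, the bilinear product (without conjugation) satisfies $e_i\cdot e_j=\lambda^{d(i,j)}\mathbb 1(i\sim j)$. A second induction bounds the Hilbert norm by $|e_i|^2\le\rho(\lambda)$, where
$$\rho(\lambda)=\frac{|1-\lambda^2|}{1-|\lambda|^2}\ \text{ for }|\lambda|<1,\qquad\rho(1)=1.$$
The function $\rho$ is locally bounded on the disc and equals $1$ on $[0,1]$.

Separating the terms in which $j$ is a root,
$$S(\lambda)=\sum_i\lambda^{\mathrm{depth}(i)}y_i+\Big(\sum_iy_ie_i\Big)\cdot\Big(\sum_{j\text{ not a root}}\bar u_je_j\Big).\tag{B.2}$$
The first term is bounded by $N$. The vector $e_i$ is determined before $(u_i,y_i)$ is revealed, so the two sums in parentheses are stopped martingales. By (B.1), each has $L^{2p'}$ norm at most $C\sqrt{\rho(\lambda)\bar C}$. Hence $\|S(\lambda)\|_{p'}\le C\rho(\lambda)\bar C$.

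The functions $\Phi_n(\lambda)=\mathbb E[W\mathbb 1(N\le n)S(\lambda)]$ are polynomials, and
$$|\Phi(\lambda)-\Phi_n(\lambda)|\le C\rho(\lambda)\bar C\,\|W\mathbb 1(N>n)\|_p.$$
They therefore converge to $\Phi$ locally uniformly on the disc and uniformly on $[0,1]$. ∎

*Proof of Theorem 11, part 1.* If $1/p+1/r>1$, a well tuned estimator (2.5) is admissible by Theorem 5. Otherwise, suppose that an admissible estimator exists. By Lemmas B.2 and B.3 and the identity theorem, $\Phi(\lambda)=1/(1-\lambda)$ on $[0,1)$. This contradicts the continuity of $\Phi$ at $1$. ∎

*Proof of Theorem 12, part 1.* The same argument now gives $\Phi(1)=0$. Consider also the reversible problems in which successive pairs $(u,y)$ are i.i.d., with independent coordinates of means $\eta$ and $\theta$. There $\pi(h)=\theta$, so Lemma B.1 gives $\mathbb E[W\sum_iy_i]=1$. By (B.2) at $\lambda=1$, Hölder's inequality and (B.1),
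$$1\le CV\,\bar C^{1/2}\,\Big\|\sum_{j\text{ not a root}}\bar u_j^2\Big\|_{p'}^{1/2}.$$

Taking $h\equiv1$ shows that $V\ge1$, so we may assume that $\eta\bar C\le1$. We have $\bar u_j^2\le(u_j-\eta)+3\eta$. Since $p'\le2$, (B.1) gives
$$\mathbb E\Big|\sum_{j\text{ not a root}}(u_j-\eta)\Big|^{p'}\le C\,\mathbb E\sum_{j\text{ not a root}}|u_j-\eta|^{p'}\le C\eta\bar C.$$
The $L^{p'}$ norm of the sum of the $\bar u_j^2$ is thus at most $C(\eta\bar C)^{1/p'}+3\eta\bar C\le C(\eta\bar C)^{1/2}$. It follows that $V^2\bar C^{3/2}\ge c\sqrt M$. Since $V\ge1$, we conclude that $V^2\bar C\ge cM^{1/3}$. ∎

### B.3 General kernels

It is enough to consider $(2,1)$-admissible estimators.

*A family of chains with memory.* Fix $L\ge1$, a function $F:\{0,1\}^L\to[-1,1]$, and parameters $\mu\in[0,1/2]$ and $\delta\in[0,1/4]$. A state consists of a binary word of length between $1$ and $L$, and a sign $y$. The function $a$ is the first letter of the word, and $h=y$. A transition has three stages.

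1. Draw $u\sim\mathrm{Bernoulli}(\eta)$.
2. With probability $1/2$, replace the word by the single letter $u$. Otherwise prepend $u$ and keep at most the first $L$ letters.
3. Draw $y$ with mean $\mu+\delta F(\text{word})$ if the word has length $L$, and with mean $\mu$ otherwise.

Under $\pi$, the length equals $L$ with probability $2^{1-L}$, and given the length the letters are i.i.d. The law $\pi_0$ conditions the first letter to be $1$. Let $\mathbf u=(u_0,\ldots,u_{L-1})$ have i.i.d. Bernoulli$(\eta)$ entries. For $t<L$,
$$\pi_0P^th=\mu+\delta2^{1-L}\,\mathbb E[F(\mathbf u)\mid u_t=1],$$
and $\pi_0P^th=\pi(h)$ for $t\ge L$. Hence
$$\pi(h)=\mu+\delta2^{1-L}\,\mathbb E[F(\mathbf u)],\qquad\pi_0(g_\star)=\delta2^{1-L}M\,\mathbb E\Big[F(\mathbf u)\sum_{t<L}(u_t-\eta)\Big].\tag{B.3}$$

Give each root $L-1$ fictitious ancestors with i.i.d. Bernoulli$(\eta)$ letters. Let $\mathbf u_i$ list the first letters of node $i$ and of its $L-1$ nearest ancestors. We can then realize the word at node $i$ as a prefix of $\mathbf u_i$.

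Write $\mathbb E_\mu$ for expectation when $\delta=0$. In that case the word lengths do not influence what the estimator sees. Conditionally on what it sees and on all the $\mathbf u_i$, each length equals $L$ with probability $2^{1-L}$.

Put $\bar y_i=y_i/(1+\mu y_i)$. This variable is bounded by $2$, and it has mean zero and variance $1/(1-\mu^2)$. Apply Lemma B.1 with $q=2$ and $\zeta_i=\bar y_iF(\mathbf u_i)\mathbb 1(\text{the word at $i$ has length }L)$. After conditioning, we obtain
$$\frac{\partial}{\partial\delta}\mathbb E[W]\Big|_{\delta=0}=2^{1-L}\,\mathbb E_\mu\Big[W\sum_i\bar y_iF(\mathbf u_i)\Big].\tag{B.4}$$

*Proof of Theorem 11, part 2.* Take $\mu=0$, and let $F(\mathbf u)$ be the sign of $\sum_{t<L}(u_t-\eta)$. By (B.3), (B.4), the Cauchy–Schwarz inequality and Wald's identity,
$$M\,\mathbb E\Big|\sum_{t<L}(u_t-\eta)\Big|=\mathbb E_0\Big[W\sum_iy_iF(\mathbf u_i)\Big]\le\|W\|_2\sqrt{\mathbb E_0[N]}.$$
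The right-hand side is bounded in $L$. The left-hand side tends to infinity by the central limit theorem, which is a contradiction. ∎

*Proof of Theorem 12, part 2.* Consider the problems with $\delta=0$. For these, $\pi(h)=\mu$ and $v(P,h)=1-\mu^2\in[3/4,1]$. We may assume that $\bar C\le M$, and that the inefficiency is at most $9$ for every $\mu\in[0,1/2]$, since otherwise there is nothing to prove.

Let $E=\{N\le L\}$ and $S=\sum_i\bar y_i$. The function
$$\psi(\mu)=\mathbb E_\mu[(W-\mu)\mathbb 1_E]=\mathbb E_0\Big[(W-\mu)\mathbb 1_E\prod_i(1+\mu y_i)\Big]$$
is a polynomial, with $\psi'(\mu)=\mathbb E_\mu[(W-\mu)S\mathbb 1_E]-\mathbb P_\mu(E)$. By unbiasedness, $\psi(\mu)=-\mathbb E_\mu[(W-\mu)\mathbb 1_{E^c}]$. The Cauchy–Schwarz and Markov inequalities then give $|\psi|\le3/\sqrt L$ on $[0,1/2]$. By the mean value theorem, $\psi'(\mu)\ge-12/\sqrt L$ for some $\mu\in(0,1/2)$. For this $\mu$,
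$$\mathbb E_\mu[(W-\mu)S\mathbb 1_E]\ge1-\bar C/L-12/\sqrt L.$$

Let $S_0=\sum_i\bar y_i\mathbb 1(\mathbf u_i=0)$. Both $S$ and $S_0$ have mean zero. Equations (B.3) and (B.4), with $F=1$ and then with $F=\mathbb 1(\mathbf u=0)$, give
$$\mathbb E_\mu[(W-\mu)S]=1,\qquad\mathbb E_\mu[(W-\mu)S_0]=(1-\eta)^L\ge1-L/M.$$

Roots carry the letter $1$, so a node with $\mathbf u_i=0$ has depth at least $L$. Hence $S_0=0$ on $E$. The variable
$$\Xi=2S\mathbb 1_E+2S_0-S$$
therefore satisfies $|\Xi|=|2S_0-S|$ everywhere. Now $2S_0-S$ is a stopped martingale with increments $\pm\bar y_i$, so $\mathbb E_\mu[\Xi^2]=\mathbb E_\mu[N]/v(P,h)$. By the Cauchy–Schwarz inequality,
$$\sqrt{\frac{\mathrm{var}_\mu(W)\,\mathbb E_\mu[N]}{v(P,h)}}\ge\mathbb E_\mu[(W-\mu)\Xi]\ge3-\frac{2\bar C}L-\frac{24}{\sqrt L}-\frac{2L}M.$$
With $L=\lceil\sqrt{\bar CM}\,\rceil$, the right-hand side is at least $3-C(\bar C/M)^{1/4}$, which proves the claim. ∎
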